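\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sizes of Long Constant-Weight and Binary Codes Just Beyond the
Johnson and Plotkin Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(n,d,w)$ and $A(n,d)$ be the maximum sizes of constant-weight
and of unrestricted binary codes. Suppose that $n\to\infty$,
$w/n\to\omega\in(0,1)$, and $d\ge 2w(n-w)/n-n^{o(1)}$. We prove that
$A(n,d,w)\le(\frac{\kappa}{\kappa-1}+o(1))n$, where $\kappa$ is an
arithmetic invariant of $\omega$. The leading constant is $1$ for
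irrational $\omega$, and it is best possible for $\omega=1/q$ with $q$
a prime power. If $\omega$ is rational and $d\ge 2w(n-w)/n-O(1)$, the
error $o(n)$ improves to $O(1)$. We also prove that
$A(n,d)\le 2n+2(n-2d)^2$ for $1\le n-2d\le cn^{1/14}$, where $c>0$ is
an absolute constant. In particular, all sufficiently long conference
matrix codes of Sloane and Seidel are optimal.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $n$, $d$, and $w$ be positive integers. An
$(n,d)$ {\em code} is a set of binary words of length $n$, any two of
which differ in $d$ or more positions. It is an $(n,d,w)$
{\em constant-weight code} if all its words contain $w$ ones. The
maximum sizes of such codes are written $A(n,d)$ and $A(n,d,w)$.
Plotkin's bound controls $A(n,d)$ when $d\ge n/2$, and Johnson's bound
controls $A(n,d,w)$ when $d>2w(n-w)/n$. This paper is about long codes
whose distance lies slightly below these thresholds.

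We review what is known there, writing $j=n-2d$. Since the work of
Plotkin in 1960 and Levenshtein in 1961, $A(n,d)$ has been known for
$j\le0$, and for $j=1$ with $d$ odd, provided that the necessary
Hadamard matrices exist \cite[Ch.~2]{ms}. The next case is $j=1$ with
$d$ even. In 1970, Sloane and Seidel used conference matrices to
construct codes of size $2n+2$ in this case \cite{ss}. Their codes are
not always optimal, since $A(13,6)=32$. For small $j>0$, linear
programming gives McEliece's bound $A(n,d)=O(jn)$ \cite[Ch.~17]{ms}.
In 1980, Tiet\"av\"ainen made the dependence on $j$ logarithmic for
$j=o(n^{1/3})$ \cite{t}. Recently, Balla proved the bound $(2+o(1))n$
in this range \cite{b}. His result holds for spherical codes, so it
also gives $A(n,d,w)\le(2+o(1))n$ just beyond the Johnson range. A
finer estimate, the Grey--Rankin bound of 1962, is available for codes
that are closed under complementation \cite{g}.

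For constant-weight codes of small length, Agrell, Vardy, and Zeger
\cite{avz} and later Kang, Kim, and Toan \cite{kkt} strengthened the
linear programming bound by extra constraints. Those of \cite{kkt} are
of two kinds. One restricts the codewords that lie far from a given
codeword, and the other uses the integrality of column sums.

Here we show that these two features govern the size of long codes
near the thresholds. A code can have substantially more than $n$ words
only if it contains many small groups of mutually distant words, and
the columns of such a group force it to have a certain minimum size.
Suppose that
\begin{equation}\label{setting}
n\to\infty,\quad \frac wn\to\omega\in(0,1),\quad
\frac d2\ge\frac{w(n-w)}{n}-t,
\end{equation}
where $t=t(n)\ge1$. We define a number $\kappa=\kappa(\omega)$, which
equals $q$ for $\omega=1/q$ and is infinite exactly when $\omega$ is
irrational. For $t=n^{o(1)}$ we prove that
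\begin{equation}\label{main1}
A(n,d,w)\le\frac{\kappa}{\kappa-1}\,n+o(n),
\end{equation}
where the fraction means $1$ if $\kappa=\infty$. For rational $\omega$
and bounded $t$, we replace $o(n)$ by $O(1)$. Affine geometries attain
these bounds when $1/\omega$ is a prime power.

For unrestricted codes we prove that
\begin{equation}\label{main2}
A(n,d)\le 2n+2j^2\quad\mbox{if }1\le j\le cn^{1/14},
\end{equation}
with an absolute constant $c>0$. In this range, therefore, the
Grey--Rankin bound holds for all codes. It follows that
\[
A(2d+1,d)=4d+4
\]
for every sufficiently large even $d$ such that $2d+1$ is a prime
power. To our knowledge, the optimality of the Sloane--Seidel codes
was previously known only for a few short lengths. The same argument
finds, asymptotically in $D$, the smallest possible maximal inner
product among $2D+1$ or $2D+2$ unit vectors in $\R^D$.

Section \ref{s2} collects known results and translates codes into
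nonnegative matrices. Section \ref{s3} proves (\ref{main1}). It
combines closed walks with vertex deletion and interlacing, an idea of
Jiang, Tidor, Yao, Zhang, and Zhao for equiangular lines \cite{jtyzz}
(see also \cite{bb}), and $\kappa$ plays the role of their spectral
radius order. Section \ref{s4} reduces the error to a constant. There
we work with the projection onto the kernel of a Gram matrix, as Bukh
and Cox did for antipodal codes \cite{bc}. Section \ref{s5} proves
(\ref{main2}).

\section{Known bounds and systems of vectors}\label{s2}

\subsection{Some known results}

We write $I$, $J$, and $\one$ for the identity matrix, the all-one
matrix, and the all-one vector. For a symmetric matrix $H$, the
principal submatrix on a set $S$ is $H_S$, and the number of positive
eigenvalues is $n_+(H)$. The notation $H\preceq G$ means that $G-H$ is
positive semidefinite. Eigenvalues are counted with multiplicity.

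\begin{theorem}\label{grey} (Grey--Rankin \cite{g}).
Let $j=n-2d$ satisfy $0\le j<\sqrt n$. An $(n,d)$ code that is closed
under complementation has size at most
\begin{equation}
\frac{2(n^2-j^2)}{n-j^2}=2n+2j^2+\frac{2(j^4-j^2)}{n-j^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{conf} (Sloane--Seidel \cite{ss}).
Let $d$ be even. If there is a symmetric conference matrix of order
$2d+2$, then $A(2d+1,d)\ge4d+4$. Such a matrix exists whenever $2d+1$
is a prime power.
\end{theorem}

The next statement is a special case of the restricted invertibility
theorem. It is used only in Section \ref{s4}.

\begin{theorem}\label{rit} (Spielman--Srivastava \cite{sps}).
Let $\Pi$ be an orthogonal projection of rank $s\ge1$ on $\R^L$, where
$L$ is a finite set, and let $0<\gamma<1$. There is $S\subseteq L$
with $|S|\ge\lfloor\gamma^2s\rfloor$ and
$\Pi_S\succeq(1-\gamma)^2(s/|L|)I$.
\end{theorem}

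\subsection{Systems of vectors}

Let $\alpha>0$. An {\em $\alpha$-system} in $\R^D$ is a finite set $X$
of vectors with
\[
\langle x,x\rangle=1+\alpha,\qquad
\langle x,y\rangle\le\alpha\quad(x\ne y).
\]
Every subset of $X$ is again an $\alpha$-system. If $G$ is the Gram
matrix of $X$, we put
\[
M=|X|,\quad \rho=1+\alpha M,\quad H=G-\alpha J,\quad B=I-H.
\]
Thus $B$ has zero diagonal and nonnegative entries. For $S\subseteq X$,
let $r(S)$ be the spectral radius of $B_S$. By the Perron--Frobenius
theorem, it is the largest eigenvalue of $B_S$ and has a nonnegative
unit eigenvector, which we call a {\em Perron vector} of $S$.

\begin{lemma}\label{basic}
Every $\alpha$-system in $\R^D$ has the following properties.
\begin{itemize}
\item[(a)] $B\preceq I+\alpha J$, and $r(S)\le1+\alpha|S|$ for all $S$.
\item[(b)] The eigenvalues of $B$ lie in $[-\rho,\rho]$, and at most
one of them exceeds $1$.
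\item[(c)] $n_+(H)\le D$. Hence at least $M-D$ eigenvalues of $B$ are
at least $1$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Part (a) follows from $G\succeq0$. Part (b) follows from (a), since
$J$ has rank one. Part (c) holds because $H\preceq G$ and $G$ has rank
at most $D$.
\end{IEEEproof}

Now assume (\ref{setting}) with $t=o(n)$, and let
$\sigma=w(n-w)/n-t$. For large $n$ we have $\sigma>0$. The map
\begin{equation}\label{embed}
c\longmapsto\frac{c-(w/n)\one}{\sqrt\sigma}
\end{equation}
sends words of weight $w$ to vectors of squared length $1+t/\sigma$.
It sends words at distance at least $d\ge2\sigma$ to vectors at squared
distance at least $2$. So it turns an $(n,d,w)$ code into an
$\alpha$-system with
\begin{equation}\label{param}
D=n-1,\qquad \alpha=t/\sigma=O(t/n).
\end{equation}

\section{Improved upper bounds on $A(n,d,w)$}\label{s3}

Let $0<\delta<1$. A subset $S$ of an $\alpha$-system is
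{\em $\delta$-tight} if $r(S)>1-\delta$. The system is
{\em $(\kappa,\delta)$-free} if no subset with fewer than $\kappa$
elements is $\delta$-tight. We first find how small a tight set of
codewords can be.

For $0<\omega<1$, let $\kappa(\omega)$ be the least $s\ge1$ for which
there are $\{0,1\}$-valued random variables $\xi_1,\ldots,\xi_s$ and
positive numbers $a_1,\ldots,a_s$ such that
\begin{equation}\label{kappa}
\E\xi_i=\omega,\qquad \E\xi_i\xi_{i'}\le\omega^2\quad(i\ne i'),
\end{equation}
and $\sum_ia_i\xi_i$ is almost surely constant. If there is no such
$s$, let $\kappa(\omega)=\infty$.

\begin{proposition}\label{kprop}
The function $\kappa$ has the following properties.
\begin{itemize}
\item[(a)] $\kappa(\omega)=\kappa(1-\omega)\ge1/\omega$.
\item[(b)] $\kappa(p/q)\le q$ for integers $0<p<q$.
\item[(c)] $\kappa(\omega)=\infty$ if $\omega$ is irrational.
\end{itemize}
In particular, $\kappa(1/q)=q$, and $\kappa(\omega)\ge3$ for
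$\omega\ne1/2$.
\end{proposition}

\begin{IEEEproof}
Replacing each $\xi_i$ by $1-\xi_i$ gives the equality in (a). The
constant value of $\sum_ia_i\xi_i$ is $\theta=\omega\sum_ia_i>0$. So
almost surely some $\xi_i$ equals $1$, and $s\omega\ge1$.

For (b), take the indicator vector of a uniformly random $p$-subset of
a $q$-set, with all $a_i=1$.

For (c), consider the equations $\sum_ia_i\xi_i=\theta$ in the unknowns
$a_i$ and $\theta$, one for each value that $\xi$ takes with positive
probability. They have integer coefficients and a solution with all
$a_i>0$. Hence they have a rational solution with all $a_i>0$, and
$\omega=\theta/\sum_ia_i$ is rational.
\end{IEEEproof}

\begin{lemma}\label{columns}
Assume (\ref{setting}) with $t=o(n)$, and fix an integer $\kappa$ with
$2\le\kappa\le\kappa(\omega)$. There is $\delta_0>0$ such that, for all
large $n$, the system (\ref{embed}) of every $(n,d,w)$ code is
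$(\kappa,\delta_0)$-free.
\end{lemma}

\begin{IEEEproof}
Suppose not. Along a subsequence there are sets $S$ of $s$ codewords,
with $s<\kappa$ fixed and $r(S)\to1$. Write the words of $S$ as the
rows of an $s\times n$ matrix and choose a column uniformly at random.
Passing to a further subsequence, this column converges in distribution
to a vector $\xi$, and Perron vectors $v$ of $S$ converge to a
nonnegative unit vector $a$. Two codewords have at most
$w-d/2\le w^2/n+t$ common ones, so $\xi$ satisfies (\ref{kappa}). The
variance of $\sum_ia_i\xi_i$ is the limit of
\[
\frac{\sigma}{n}\,v^TG_Sv
=\frac{\sigma}{n}\left(1-r(S)+\alpha(\one^Tv)^2\right),
\]
which is $0$. Discarding the indices with $a_i=0$, we get
$\kappa(\omega)\le s$, a contradiction.
\end{IEEEproof}

The next lemma is the main tool of this section. For $\eta>0$, let
$\nu(\eta)$ be the number of eigenvalues of $B$ that are at least
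$1-\eta$.

\begin{lemma}\label{walk}
Let $\kappa\ge1$ be an integer and let $0<\delta,\varepsilon<1$. There
are positive constants $\eta,\ell,C$, depending only on
$\kappa,\delta,\varepsilon$, such that every $(\kappa,\delta)$-free
$\alpha$-system satisfies
\begin{equation}\label{walkeq}
(\kappa+1)\nu(\eta)\le(1+\varepsilon)(M+m)+C\rho^{\ell},
\end{equation}
where $m$ is the number of its $\delta$-tight subsets of size $\kappa$.
\end{lemma}

\begin{IEEEproof}
Let $Q=(I+B)/2$ and let $\ell>\kappa^2$ be odd. A {\em closed walk} of
length $l\ge0$ is a sequence $x_0,\ldots,x_l$ in $X$ with $x_l=x_0$.
Its {\em weight} is $\prod_{i<l}Q_{x_ix_{i+1}}\ge0$, and its
{\em range} is the set of its terms. The closed walks of length $\ell$
have total weight $T=\tr Q^\ell$.

{\em Step $1$: Traces.} Let $\lambda$ run over the eigenvalues of $B$.
Since $\tr B^\ell\ge0$ and $\ell$ is odd, Lemma \ref{basic}(b) gives
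\[
\sum_{\lambda<0}|\lambda|^\ell\le\sum_{\lambda>0}\lambda^\ell
\le M+\rho^\ell .
\]
A negative eigenvalue $(1+\lambda)/2$ of $Q$ has absolute value at most
$|\lambda|/2$. Therefore
\begin{equation}\label{w1}
T\ge\nu(\eta)(1-\eta/2)^\ell-2^{-\ell}(M+\rho^\ell)
\end{equation}
for $0<\eta<1$. Also, for $0\le l\le\ell$,
\begin{equation}\label{w2}
\tr Q^l\le\sum_\lambda\max(1,|\lambda|)^\ell\le2(M+\rho^\ell).
\end{equation}

{\em Step $2$: Small ranges that are not tight.} Let $T_0$ be the total
weight of the closed walks of length $\ell$ whose range $S$ has at most
$\kappa$ elements and is not $\delta$-tight. Cut such a walk at its
first visit to each element of $S$. This gives at most $\kappa$ pieces.
In each piece, erase closed subwalks until a path with distinct
vertices remains. The paths join to form a closed walk of some length
$l<\kappa^2$, which we call the {\em skeleton}. Its range is still $S$,
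because every element of $S$ begins a piece.

The original walk is recovered by inserting a closed walk inside $S$ at
each of the $l+1$ positions of the skeleton. There are at most
$(\ell+1)^l$ choices for the lengths of the inserted walks, whose sum
is $\ell-l$. The closed walks of length $i$ inside $S$ that start at a
given $x$ have total weight $(Q_S^i)_{xx}\le(1-\delta/2)^i$. Summing
over all skeletons and using (\ref{w2}), we obtain
\begin{equation}\label{w3}
T_0\le2\kappa^2(\ell+1)^{\kappa^2}(1-\delta/2)^{\ell-\kappa^2}
(M+\rho^\ell).
\end{equation}

{\em Step $3$: Tight ranges.} Let $T_1$ be the total weight of the
closed walks of length $\ell$ whose range is a $\delta$-tight set $S$
of size $\kappa$. The largest eigenvalue of $Q_S$ is at most
$1+\kappa\alpha$. The others are at most $1-\delta/2$ by interlacing,
since no proper subset of $S$ is $\delta$-tight. As $\ell$ is odd,
\begin{equation}\label{w4}
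T_1\le m\left((1+\kappa\alpha)^\ell+\kappa(1-\delta/2)^\ell\right).
\end{equation}
The remaining walks, of total weight $T-T_0-T_1$, have ranges of size
at least $\kappa+1$.

{\em Step $4$: Deletion.} If $Y$ is obtained from $X$ by deleting $s$
elements, then the $i$th largest eigenvalue of $Q_Y$ is at least the
$(i+s)$th largest eigenvalue of $Q$. By Lemma \ref{basic}(b),
\[
T-\tr Q_Y^\ell\le s+\rho^\ell .
\]
The left side is the weight of the walks that meet a deleted element.
Delete each element independently with probability $p$. A given set of
$i\le\kappa+1$ elements loses an element with probability at least
$ip(1-p)^\kappa$. Taking expectations gives
\[
\kappa T_1+(\kappa+1)(T-T_0-T_1)\le\frac{M+\rho^\ell/p}{(1-p)^\kappa},
\]
that is,
\begin{equation}\label{w5}
(\kappa+1)T\le\frac{M+\rho^\ell/p}{(1-p)^\kappa}+T_1+(\kappa+1)T_0 .
\end{equation}

Choose $p$ small, then $\ell$ large, and then $\eta$ and $\alpha_0$
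small. For $\alpha\le\alpha_0$, inequalities (\ref{w1}), (\ref{w3}),
(\ref{w4}), and (\ref{w5}) give (\ref{walkeq}). For $\alpha>\alpha_0$
we have $\nu(\eta)\le M\le\rho/\alpha_0$, so (\ref{walkeq}) holds after
enlarging $C$.
\end{IEEEproof}

\begin{proposition}\label{asym}
Fix $\kappa\ge2$ and $0<\delta_0<1$. If $D\to\infty$ and
$\alpha D\le D^{o(1)}$, then every $(\kappa,\delta_0)$-free
$\alpha$-system in $\R^D$ satisfies
\[
M\le\frac{\kappa}{\kappa-1}\,D+o(D).
\]
\end{proposition}

\begin{IEEEproof}
The asserted bound is less than $3D$, so by passing to a subset we may
assume $M\le3D$. Then $\rho=D^{o(1)}$. Apply Lemma \ref{walk} with
$\kappa-1$ in place of $\kappa$, so that $m=0$. By Lemma
\ref{basic}(c),
\[
\kappa(M-D)\le(1+\varepsilon)M+o(D)
\]
for every fixed $\varepsilon>0$, which proves the claim.
\end{IEEEproof}

\begin{theorem}\label{thmA}
Let $n\to\infty$, $w/n\to\omega\in(0,1)$, and
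$d\ge2w(n-w)/n-n^{o(1)}$. If $\omega$ is irrational, then
\[
A(n,d,w)\le n+o(n).
\]
If $\omega$ is rational, then
\[
A(n,d,w)\le\frac{\kappa(\omega)}{\kappa(\omega)-1}\,n+o(n).
\]
\end{theorem}

\begin{IEEEproof}
Combine (\ref{param}), Lemma \ref{columns}, and Proposition \ref{asym}.
Use $\kappa=\kappa(\omega)$ if $\omega$ is rational, and an arbitrarily
large $\kappa$ otherwise.
\end{IEEEproof}

\begin{remark}{\rm
Proposition \ref{asym} fails when $\alpha D$ has order $D^{1/4}$. Take
a projective plane of order $s$, and let $B$ be $s^{-1/2}$ times the
adjacency matrix of its incidence graph. The eigenvalues of $B$ are
$\pm(s+1)/\sqrt s$, once each, and $\pm1$. If
$\alpha M=(s+1)/\sqrt s-1$, then $I-B+\alpha J$ is positive
semidefinite of rank $M/2$. This gives a system with $M=2D$ that is
$(\kappa,1/2)$-free for every fixed $\kappa$ once $s$ is large.}
\end{remark}

\section{Further improvements for bounded $t$}\label{s4}

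When $t$ is bounded, a system that reaches the bound of Proposition
\ref{asym} consists almost entirely of disjoint tight sets. We prove
three lemmas, which describe these sets, eliminate the remaining
vectors, and count dimensions.

\begin{lemma}\label{tight}
Let $X$ be a $(\kappa,\delta_0)$-free $\alpha$-system with
$\kappa\ge2$. Put $c_0=\delta_0/5$ and suppose that
$4\kappa\alpha\le\delta\le\delta_0c_0^2/4$. Then the $\delta$-tight
sets of size $\kappa$ are pairwise disjoint, and all entries of their
Perron vectors are at least $c_0$.
\end{lemma}

\begin{IEEEproof}
Let $K$ be such a set, with Perron vector $v$, and let $x\in K$. Let
$v'$ and $b$ be the restrictions to $K\setminus\{x\}$ of $v$ and of
column $x$ of $B$. Then
\[
\left(r(K)I-B_{K\setminus\{x\}}\right)v'=v_xb .
\]
The matrix on the left has all eigenvalues at least $\delta_0/2$, and
$\|b\|\le r(K)\le2$. Hence $\|v'\|\le4v_x/\delta_0$, and
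$1\le v_x+\|v'\|\le5v_x/\delta_0$.

Now suppose that two different such sets intersect. Extend their Perron
vectors $v$ and $u$ by zero, and let $f$ and $g$ be their entrywise
minimum and maximum. We have $f_xf_y+g_xg_y\ge v_xv_y+u_xu_y$, with
equality if $x=y$. The off-diagonal entries of $H$ are nonpositive, so
\[
f^THf+g^THg\le v^THv+u^THu<2\delta .
\]
The support of $f$ is nonempty and has fewer than $\kappa$ elements, so
$f^THf\ge\delta_0c_0^2\ge4\delta$. Also
$g^THg\ge-\alpha(\one^Tg)^2\ge-4\kappa\alpha\ge-\delta$. This is a
contradiction.
\end{IEEEproof}

The second lemma adapts the projection step in the usual proof of
Rankin's bound \cite{r}.

\begin{lemma}\label{elim}
Let $S$ and $Y$ be disjoint subsets of an $\alpha$-system in $\R^D$.
Suppose that $\alpha(|S|+1)\le1/2$ and $H_S\succeq\eta I$ with
$\eta>0$. There are a symmetric matrix $\Delta$ with nonnegative
entries and a vector $z$ with positive entries, both indexed by $Y$,
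such that $H'=H_Y-\Delta$ satisfies
\begin{equation}\label{e1}
n_+(H')\le D-|S|,\qquad H'\succeq-zz^T,
\end{equation}
and such that
\begin{align}
\max_xz_x&\le\sqrt\alpha+2\eta^{-1}\sqrt{\alpha|S|},\label{e2}\\
\|z\|&\le\sqrt{\alpha|Y|}+2\eta^{-1}\sqrt{\rho\alpha|S|}.\label{e3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $F$ be the $Y\times S$ block of $B$, and put
\[
\Delta=FH_S^{-1}F^T,\qquad z=\sqrt\alpha\,(\one+FH_S^{-1}\one).
\]
(If $S$ is empty, the terms containing $F$ are zero.) Since $r(S)<1$,
the matrix $H_S^{-1}=\sum_{i\ge0}B_S^i$ has nonnegative entries. So
$\Delta$ and $z$ have the stated signs.

The matrix $H'$ is the Schur complement of $H_S$ in $H_{S\cup Y}$.
Hence $|S|+n_+(H')=n_+(H_{S\cup Y})\le D$. Given $v\in\R^Y$, extend it
to a vector $\hat v$ by the values $H_S^{-1}F^Tv$ on $S$. Then
\[
v^TH'v=\hat v^TH_{S\cup Y}\hat v\ge-\alpha(\one^T\hat v)^2=-(z^Tv)^2 .
\]
This proves (\ref{e1}).

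We have $\|H_S^{-1}\one\|\le\sqrt{|S|}/\eta$. Row $x$ of $F$ has length
at most $r(S\cup\{x\})\le2$, which gives (\ref{e2}). For (\ref{e3}) it
suffices to show that $f^TFg\le2\sqrt\rho$ for all nonnegative unit
vectors $f\in\R^Y$ and $g\in\R^S$. Applying $B\preceq I+\alpha J$ to
the vector $(f,\sqrt\rho\,g)$, we get
\[
2\sqrt\rho\,f^TFg\le1+\rho+2\alpha M+2\alpha\rho|S|\le4\rho,
\]
as required.
\end{IEEEproof}

\begin{lemma}\label{core}
Let $U$ and $R$ be symmetric matrices of the same order. Suppose that
$R$ has nonnegative entries, that $U_{aa}\ge u>0$ for all $a$, and that
$|U_{ab}|\le R_{ab}$ for $a\ne b$. Suppose also that
$R\preceq\delta I+yy^T$, where $\delta>0$ and $y$ has positive entries.
Put $Z=\|y\|^2$. Then the number $k$ of nonpositive eigenvalues of $U$
satisfies
\begin{equation}\label{coreeq}
\left(u-\sqrt{\delta(Z+\delta)}\right)\sqrt k\le Z+\delta .
\end{equation}
\end{lemma}

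\begin{IEEEproof}
Assume $k\ge1$, and let $P$ be the orthogonal projection onto the span
of the eigenvectors with nonpositive eigenvalues. Then
$\sum_aP_{aa}=\sum_{a,b}P_{ab}^2=k$. Since $\tr UP\le0$,
\[
uk\le\sum_aU_{aa}P_{aa}\le\sum_{a,b}R_{ab}|P_{ab}| .
\]
Let $\gamma=\sqrt{\delta Z/k}$, and define a vector $p$ and a matrix
$N$ by
\[
p_a=\sqrt{y_a^2+\gamma P_{aa}},\qquad N_{ab}=\frac{P_{ab}^2}{p_ap_b}.
\]
The Cauchy--Schwarz inequality gives $(uk)^2\le(p^TRp)\tr RN$. The
first factor satisfies
\[
p^TRp\le(Z+\delta)\|p\|^2=(Z+\delta)(Z+\gamma k).
\]
The matrix $N$ is positive semidefinite by the Schur product theorem.
Using $p_a^2\ge\gamma P_{aa}$ and $p_a\ge y_a$, we get
\[
\tr RN\le\delta\tr N+y^TNy\le\delta k/\gamma+k .
\]
Since $(Z+\gamma k)(1+\delta/\gamma)=(\sqrt Z+\sqrt{\delta k})^2$, it
follows that
\[
u\sqrt k\le\sqrt{Z+\delta}\left(\sqrt Z+\sqrt{\delta k}\right),
\]
which implies (\ref{coreeq}).
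\end{IEEEproof}

\begin{proposition}\label{additive}
Fix $\kappa\ge2$, $0<\delta_0<1$, and $\tau>0$. If $D\to\infty$ and
$\alpha D\le\tau$, then every $(\kappa,\delta_0)$-free $\alpha$-system
in $\R^D$ satisfies
\[
M\le\frac{\kappa}{\kappa-1}\,D+O(1),
\]
where the implied constant depends only on $\kappa,\delta_0,\tau$.
\end{proposition}

\begin{IEEEproof}
We may assume that $\kappa D/(\kappa-1)\le M\le3D$. Then
$\rho\le\rho_0=1+3\tau$. Put $c_0=\delta_0/5$ and
$\Lambda=2\kappa/(\delta_0c_0^2)$, and fix $\delta>0$ with
\begin{equation}\label{dchoice}
\delta\le\delta_0c_0^2/4,\qquad\Lambda^2\delta(\rho_0+\delta)\le1/4 .
\end{equation}
Let $K_1,\ldots,K_m$ be the $\delta$-tight sets of size $\kappa$, with
Perron vectors $v_1,\ldots,v_m$. For large $D$ they are disjoint, by
Lemma \ref{tight}. Let $Y$ be their union and let $L=X\setminus Y$.

{\em Step $1$: $L$ is small.} We have $M-D\ge M/\kappa$. So Lemmas
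\ref{basic}(c) and \ref{walk} give
\[
(\kappa+1)M/\kappa\le(1+\varepsilon)(M+m)+O(1)
\]
for every fixed $\varepsilon>0$. Hence $m\ge M/\kappa-o(D)$, which
means that $|L|=o(D)$ and $\alpha|L|=o(1)$.

{\em Step $2$: Eliminating $L$.} We claim that there are $S\subseteq L$
and a constant $\eta'>0$ with
\begin{equation}\label{Ssize}
|S|\ge(1-1/\kappa)|L|-O(1),\qquad H_S\succeq\eta'I .
\end{equation}
The system $L$ has no $\delta$-tight set of size at most $\kappa$.
Apply Lemma \ref{walk} to $L$ with $\varepsilon=1/(2\kappa)$. We obtain
a constant $\eta>0$ such that the number $s$ of eigenvalues of $H_L$
exceeding $\eta$ is at least $\theta|L|-O(1)$, where
\[
\theta=1-\frac{1+\varepsilon}{\kappa+1}>1-\frac1\kappa\ge\frac12 .
\]
If $s\le|L|/2$, then $|L|=O(1)$ and we take $S$ empty. Otherwise, let
$\Pi$ be the projection onto the span of the corresponding
eigenvectors. Then $H_L\succeq\eta\Pi-\alpha|L|I$. Theorem \ref{rit},
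with $\gamma^2\theta=1-1/\kappa$, gives (\ref{Ssize}) with
$\eta'=\eta(1-\gamma)^2/4$ for large $D$.

Now apply Lemma \ref{elim} to $S$ and $Y$. Since $\alpha|S|=o(1)$, we
have $\max_xz_x=o(1)$, and $\|z\|^2\le\rho_0$ for large $D$.

{\em Step $3$: Counting dimensions.} Put $y_i=z^Tv_i$. Then
$0<y_i=o(1)$ and $\|y\|^2\le\rho_0$. By (\ref{e1}),
\[
v_i^T\Delta v_i=v_i^TH_Yv_i-v_i^TH'v_i\le\delta+y_i^2\le2\delta .
\]
So the entries of $\Delta_{K_i}$ sum to at most
$2\delta/c_0^2\le\delta_0/2$. It follows that
$H'\succeq(\delta_0/2)I$ on any $\kappa-1$ elements of $K_i$. We can
therefore choose $\kappa-1$ vectors supported on $K_i$ that are
orthonormal for the form $H'$ and have squared length at most
$2/\delta_0$. Their entries are bounded in absolute value by those of
$\sqrt{\Lambda/\kappa}\,v_i$. Let $U$ be the matrix of the form $H'$ on
all these $(\kappa-1)m$ vectors.

Define $R^0$ by $R^0_{ii}=0$ and $R^0_{ii'}=-v_i^TH'v_{i'}$ for
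$i\ne i'$. The off-diagonal entries of $H'$ are nonpositive. Hence
\[
R=(\Lambda/\kappa)\,R^0\otimes J_{\kappa-1}
\]
has nonnegative entries and bounds the off-diagonal entries of $U$ in
absolute value. From $v_i^TH'v_i\le\delta$ and (\ref{e1}) we get
$R^0\preceq\delta I+yy^T$. Consequently
$R\preceq\Lambda\delta I+\tilde y\tilde y^T$, where
$\tilde y=\sqrt{\Lambda/\kappa}\,y\otimes\one$ and
$\|\tilde y\|^2\le\Lambda\rho_0$.

By Lemma \ref{core} and (\ref{dchoice}), $U$ has at most
$4\Lambda^2(\rho_0+\delta)^2$ nonpositive eigenvalues. Since
$n_+(U)\le n_+(H')\le D-|S|$, we get
\[
(\kappa-1)m+|S|\le D+O(1).
\]
By (\ref{Ssize}), the left side is at least $(1-1/\kappa)M-O(1)$.
\end{IEEEproof}

\begin{theorem}\label{thmB}
Let $n\to\infty$ and $w/n\to\omega$, where $\omega\in(0,1)$ is
rational. If $d\ge2w(n-w)/n-O(1)$, then
\[
A(n,d,w)\le\frac{\kappa(\omega)}{\kappa(\omega)-1}\,n+O(1).
\]
\end{theorem}

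\begin{IEEEproof}
Combine (\ref{param}), Lemma \ref{columns}, and Proposition
\ref{additive}.
\end{IEEEproof}

\begin{example}{\rm
Let $q$ be a fixed prime power and let $n=q^i$ with $i\to\infty$. The
affine hyperplanes of $\mathbb F_q^i$ form a code with $q(n-1)/(q-1)$
words, weight $n/q$, and distance $2(q-1)n/q^2$. So for every fixed
integer $e\ge0$, Theorem \ref{thmB} gives
\[
A\left(n,\frac{2(q-1)n}{q^2}-2e,\frac nq\right)=\frac{qn}{q-1}+O(1).
\]
Thus the leading constant in Theorems \ref{thmA} and \ref{thmB} is best
possible for $\omega=1/q$, and by complementation for $\omega=1-1/q$.
We do not know whether it is best possible for all $\omega$.}
\end{example}

\begin{remark}{\rm
Fix an integer $q\ge2$. A $q$-ary code of length $n$ and distance $d$
gives a $(qn,2d,n)$ code when each symbol is replaced by a standard
basis vector of $\R^q$. Its system (\ref{embed}) lies in a space of
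dimension $(q-1)n$. By Propositions \ref{asym} and \ref{additive}, the
code has at most $qn+o(n)$ words if $d\ge(1-1/q)n-n^{o(1)}$, and at
most $qn+O(1)$ words if $d\ge(1-1/q)n-O(1)$.}
\end{remark}

\section{Application to unrestricted binary codes}\label{s5}

For unrestricted codes the tight sets are pairs of nearly complementary
words. In this case the method of Section \ref{s4} gives an explicit
additive term. The next two lemmas replace Steps $1$ and $2$ above. The
first starts from the inequality $\tr B^3\ge0$, whose use for these
codes we credit to Balla \cite{b}.

\begin{lemma}\label{pairs}
Let $X$ be an $\alpha$-system in $\R^D$ with $M\ge2D$ and
$\alpha\le1/100$, and let $0<\delta\le1/4$. The pairs $\{x,y\}$ with
$B_{xy}>1-\delta$ are disjoint, and they cover all but at most
$11\rho^4/\delta$ elements of $X$.
\end{lemma}

\begin{IEEEproof}
Two such pairs with a common element would give a set $S$ of size $3$
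with $r(S)\ge3\sqrt2/4>1+3\alpha$, contrary to Lemma \ref{basic}(a).

Let $\nu\ge M/2$ be the number of eigenvalues of $B$ that are at least
$1$. Apart from the largest one, $\lambda_1$, they all equal $1$. Put
\[
\varphi(\lambda)=2+3\lambda-\lambda^3=(\lambda+1)^2(2-\lambda).
\]
The sum of $\varphi$ over all eigenvalues is $2M-\tr B^3\le4\nu$, and
$\varphi(1)=4$. Hence
\[
\sum_{\lambda<1}\varphi(\lambda)\le4-\varphi(\lambda_1)\le\rho^3 .
\]
For $-\rho\le\lambda<1$ we have
$(\lambda^2-1)^2\le2\rho\varphi(\lambda)$. Therefore
\begin{equation}\label{fourth}
\tr(B^2-I)^2\le3\rho^4 .
\end{equation}
Also $\sum|\lambda|\ge2\nu\ge M$, because $\tr B=0$. So $\tr B^2\ge M$
by the Cauchy--Schwarz inequality.

Let $a_x=\max_yB_{xy}$ and $b_x=\sum_yB_{xy}^2$. Since $B$ has
nonnegative entries,
\[
\sum_{y\ne y'}\left((B^2)_{yy'}\right)^2
\ge\sum_x\sum_{y\ne y'}B_{xy}^2B_{xy'}^2\ge\sum_xb_x(b_x-a_x^2).
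\]
So (\ref{fourth}) gives
\[
\sum_x\left[(b_x-1)^2+b_x(b_x-a_x^2)\right]\le3\rho^4 .
\]
Each summand is at least $(b_x-a_x^2)/2$, as one sees by considering
$b_x\ge1/2$ and $b_x<1/2$ separately. Since $\sum_xb_x\ge M$, we obtain
$\sum_x(1-a_x^2)\le6\rho^4$.

Every $x$ has $a_x\le1+2\alpha$, and so $1-a_x^2\ge-5\alpha$. Every
uncovered $x$ has $1-a_x^2\ge\delta$. The number of uncovered elements
is therefore at most $(6\rho^4+5\alpha M)/\delta\le11\rho^4/\delta$.
\end{IEEEproof}

The second lemma is a known paving property of nonnegative matrices
\cite{bhkw}. We include its short proof.

\begin{lemma}\label{paving}
Every subset $L$ of an $\alpha$-system contains a set $S$ with
$|S|\ge|L|/2$ and $r(S)\le r(L)/2$.
\end{lemma}

\begin{IEEEproof}
Adding Perron vectors of the irreducible blocks of $B_L$, we get a
positive vector $v$ with $B_Lv\le r(L)v$ entrywise. Split $L$ into two
parts so as to maximize the sum of $B_{xy}v_xv_y$ over separated pairs.
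Moving one element cannot increase this sum. So on either part $S$ the
restriction $v_S$ satisfies $B_Sv_S\le\frac12r(L)v_S$, and hence
$r(S)\le r(L)/2$. Take the larger part.
\end{IEEEproof}

\begin{theorem}\label{thmC}
There are absolute constants $c_1,C_1>0$ with the following property.
Let $j>0$ be a real number with $j+1\le c_1D^{1/6}$. Then a set of unit
vectors in $\R^D$ with pairwise inner products at most $j/D$ has at
most
\begin{equation}\label{sph}
2D+2\left\lfloor j^2+C_1(j+1)^{7/2}D^{-1/4}\right\rfloor
\end{equation}
elements.
\end{theorem}

\begin{IEEEproof}
All implied constants in this proof are absolute. Put
\[
h=j+1,\qquad\varepsilon=h^{3/2}D^{-1/4},\qquad\delta=\varepsilon^2/h .
\]
Since $\varepsilon\le c_1^{3/2}$, we may take $\varepsilon$ as small as
needed. After scaling, the vectors form an $\alpha$-system with
$\alpha=j/(D-j)=O(\varepsilon^2)$. For small $c_1$ the number
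(\ref{sph}) is less than $3D$, so we may assume $2D\le M\le3D$. Then
$\rho=O(h)$.

Let $\{x_i,x_i'\}$, $1\le i\le m$, be the pairs of Lemma \ref{pairs}.
Let $Y$ be their union and let $L=X\setminus Y$. Then
\[
\alpha|L|=O\left(\frac hD\cdot\frac{h^4}{\delta}\right)
=O(\varepsilon^2).
\]
By Lemmas \ref{paving} and \ref{basic}(a), there is $S\subseteq L$ with
$|S|\ge|L|/2$ and $H_S\succeq\frac14I$. Apply Lemma \ref{elim} to $S$
and $Y$. It gives
\[
\max_xz_x=O(\varepsilon),\qquad\|z\|^2\le2\alpha m+O(h\varepsilon).
\]

Writing $e_x$ for the standard basis vectors of $\R^Y$, put
\[
u_i=\tfrac12(e_{x_i}-e_{x_i'}),\qquad s_i=\tfrac12(e_{x_i}+e_{x_i'}),
\]
and define
\[
U_{ii'}=u_i^TH'u_{i'},\quad W_{ii'}=s_i^TH's_{i'},\quad y_i=z^Ts_i .
\]
Then $W\succeq-yy^T$ and
\[
Z=\|y\|^2\le\tfrac12\|z\|^2\le\alpha m+O(h\varepsilon)=O(h).
\]
The off-diagonal entries of $H'$ are nonpositive, so
$|U_{ii'}|\le-W_{ii'}$ for $i\ne i'$. Moreover,
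$W_{ii}\le s_i^TH_Ys_i\le\delta/2$. Hence the matrix $R$ obtained from
$-W$ by setting the diagonal to zero satisfies
$R\preceq\delta I+yy^T$. Since $\Delta$ has nonnegative entries,
\[
u_i^T\Delta u_i\le s_i^T\Delta s_i=s_i^TH_Ys_i-W_{ii}
\le\delta/2+y_i^2 .
\]
As $u_i^TH_Yu_i\ge1-\delta/2$, this shows that
$U_{ii}\ge1-O(\varepsilon^2)$.

Let $k$ be the number of nonpositive eigenvalues of $U$. We have
$\delta(Z+\delta)=O(\varepsilon^2)$, so Lemma \ref{core} gives
\begin{equation}\label{kbound}
\sqrt k\le\alpha m+O(h\varepsilon).
\end{equation}
On the other hand, (\ref{e1}) gives
\begin{equation}\label{mbound}
m+|S|\le D+k .
\end{equation}
By (\ref{kbound}), $k=O(h^2)$. Then (\ref{mbound}) gives
$\alpha m\le j+O(h^3/D)\le j+O(h\varepsilon)$. Using (\ref{kbound})
again, we get $k\le j^2+O(h^2\varepsilon)$. Finally,
\[
M=2m+|L|\le2(m+|S|)\le2D+2k .
\]
Since $k$ is an integer, this proves (\ref{sph}).
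\end{IEEEproof}

\begin{example}{\rm
The vertices of a regular simplex in $\R^D$, together with their
negatives, are $2D+2$ unit vectors with inner products at most $1/D$
for $D\ge2$. By Theorem \ref{thmC}, the smallest possible maximal inner
product among $2D+1$ or $2D+2$ unit vectors in $\R^D$ is therefore
\[
\frac{1-O(D^{-1/4})}{D}.
\]
For $2D$ vectors the answer is $0$, by Rankin's theorem \cite{r}.}
\end{example}

\begin{example}{\rm
The term $2j^2$ cannot be substantially reduced. Let $K$ be a Hadamard
matrix of order $k=j^2$, and let $l\ge1$. The matrix
$K\otimes J_l/(lj)$ has $k$ singular values equal to $1$, and its other
singular values are $0$. So it is the matrix of inner products between
two orthonormal sets $\mathcal U$ and $\mathcal V$ of size $kl$ that
together span a space of dimension $2kl-k$. Let $\alpha=1/(2lj)$, and
let $s$ be a vector of squared length $\alpha$ orthogonal to this
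space. The vectors $\pm u+s$ with $u\in\mathcal U$, and $\pm v-s$ with
$v\in\mathcal V$, form an $\alpha$-system in dimension $D=2kl-k+1$. It
has $2D+2j^2-2$ elements, and its normalized inner products are at most
$j/(2kl+j)\le j/D$. For large $l$, this is within $2$ of (\ref{sph}).}
\end{example}

\begin{theorem}\label{thmD}
There is an absolute constant $c>0$ such that, if $j=n-2d$ satisfies
$1\le j\le cn^{1/14}$, then
\begin{equation}\label{final}
A(n,d)\le2n+2j^2,
\end{equation}
and $A(n,d,w)\le2n+2j^2-2$ for every $w$. In particular,
\[
A(2d+1,d)=4d+4
\]
for every sufficiently large even $d$ for which a symmetric conference
matrix of order $2d+2$ exists. This includes all sufficiently large
even $d$ such that $2d+1$ is a prime power.
\end{theorem}

\begin{IEEEproof}
Replace the symbols $0$ and $1$ by $\pm1/\sqrt n$. An $(n,d)$ code
becomes a set of unit vectors in $\R^n$ with inner products at most
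$j/n$. For small $c$, Theorem \ref{thmC} applies and the floor in
(\ref{sph}) equals the integer $j^2$. This proves (\ref{final}).

For a constant-weight code with $0<w<n$, subtract $(w/n)\one$ from each
word and normalize. The resulting vectors lie in dimension $n-1$, and
their inner products are at most
\[
1-\frac{dn}{2w(n-w)}\le\frac jn\le\frac{j}{n-1}.
\]
Theorem \ref{thmC} with $D=n-1$ gives the second bound. The remaining
statements follow from (\ref{final}) with $j=1$ and Theorem \ref{conf}.
\end{IEEEproof}

\begin{remark}{\rm
For odd $d$, the inequality $A(2d+1,d)\le4d+4$ is part of Plotkin's
bound. Theorem \ref{thmD} extends it to all large even $d$. The value
$A(13,6)=32$ shows that some lower bound on $d$ is needed, and we have
not computed an explicit one. The inequality $\tr B^3\ge0$ by itself,
used as at the start of the proof of Lemma \ref{pairs}, gives an
additive term of order $j^3$, and for large $n$ and $j=1$ it gives
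$2n+10$. Sections \ref{s4} and \ref{s5} are what is needed to reach the
exact value. We do not expect the exponent $1/14$ to be best possible.}
\end{remark}

\end{document}
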